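\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lup}{\overline{\lambda}}
\newcommand{\llow}{\underline{\lambda}}
\newcommand{\racc}{r_{\rm acc}}
\newcommand{\rrec}{r_{\rm rec}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Cone Rayleigh Levels: Sharp Limits of Profile Reuse and Recomputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the optimal uniform trial-gap radius $r_*$ of
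Il'yasov and Valeev can be enlarged by bounding the actual errors of the
retained profiles, or by recomputing the profiles after each perturbation.
Consider a positive matrix of order $N$, its Perron vectors, and a ball in
the entrywise maximum norm. Bounding the actual errors gains at most a
factor of two, and it is NP-hard to distinguish a gain below $1+\delta$
from a gain above $2-\delta$. The gain from recomputation can be
approximated within a factor $N+2$ in polynomial time, and it is NP-hard
to distinguish a gain below $1+\delta$ from a gain above $N^{1-\delta}$.
Both approximation thresholds are therefore sharp. Unless
$\mathrm{NP}=\mathrm{coNP}$, no system of polynomial-size certificates
always improves $r_*$ by a factor $1+\delta$, even among inputs where these
large gains are available. The error test is polynomial when the
perturbations preserve nonnegativity and irreducibility. For masks with
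zero entries, the accuracy radius is NP-hard to approximate within any
constant.
\end{abstract}

% ================================================================
\section{Introduction}
% ================================================================

A pair of positive trial profiles encloses the two cone Rayleigh levels
of a real matrix, and the enclosure stays narrow under small perturbations.
Il'yasov and Valeev \cite{IV26} found the exact radius at which its width
first exceeds a prescribed tolerance. They point out that this optimality
concerns the width only. Beyond their radius the trial values may still be
accurate, and new profiles may give a narrow enclosure again. We ask how
much can be gained in these two ways, and how much of the gain can be
certified efficiently.

We work in the positive orthant with a pencil $B-\lambda G$, where $G$ is
positive diagonal. For $G=I$, a real $N\times N$ matrix $A$, and $u,v>0$,
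the trial values and the cone levels are
\[
\ell_A(u)=\min_i\frac{(Au)_i}{u_i},\quad
q_A(v)=\max_j\frac{(A^Tv)_j}{v_j},\quad
\llow(A)=\sup_{u>0}\ell_A(u),\quad
\lup(A)=\inf_{v>0}q_A(v).
\]
They satisfy
\begin{equation}\label{eq:enclosure}
\ell_A(u)\le\llow(A)\le\lup(A)\le q_A(v).
\end{equation}
The trial gap $D_A(u,v)=q_A(v)-\ell_A(u)$ is thus the sum of two
trial-value errors and the separation of the levels.

Fix $B$, profiles $u,v$, a mask $M\ge0$, and a tolerance $\eps>D_B(u,v)$.
With suprema over $A=B+E$, $|E|\le rM$, put
\[
\begin{gathered}
\mathcal D(r)=\sup D_A(u,v),\qquad
\mathcal S(r)=\sup\bigl(\lup(A)-\llow(A)\bigr),\\
\mathcal E(r)=\sup\max\bigl\{\llow(A)-\ell_A(u),\ q_A(v)-\lup(A)\bigr\},
\end{gathered}
\]
and define
\[
r_*=\sup\{r:\mathcal D(r)\le\eps\},\quad
\racc=\sup\{r:\mathcal E(r)\le\eps\},\quad
\rrec=\sup\{r:\mathcal S(r)\le\eps\}.
\]
The radius $r_*$ is computed in $O(N^2)$ operations by
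\cite[Theorem~3.4]{IV26}. The \emph{accuracy radius} $\racc$ is the limit
of any error analysis for the retained profiles. The \emph{recomputation
radius} $\rrec$ is the limit of any trial-gap test, even if new profiles
are chosen for each $E$. Both are at least $r_*$ by \eqref{eq:enclosure}.
Replacing $(B,M,v)$ by $(G^{-1}B,G^{-1}M,Gv)$ reduces a general $G$ to
$G=I$, which we assume throughout.

Cone levels of arbitrary real matrices were developed in \cite{IV24}.
They are analogues of the extreme expansion rates in the von Neumann model
\cite{KMT}, where the complementarity argument used below is classical.
Il'yasov \cite{Il26} recently gave linear programming certificates for a
neighborhood in which positive eigenvectors persist. The levels coincide
there, so these certificates also bound $\rrec$ from below. We know of no
earlier approximation or hardness results for $\racc$ or $\rrec$.

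Robust nonsingularity and stability of interval matrices are NP-hard
\cite{PR,Nem}, but these properties do not determine the cone levels.
The quantity $\mathcal E(r)$ is closer to the maximum regret of a fixed
solution of a linear program with interval costs, whose evaluation is
NP-hard \cite{AL}; see \cite{KZ} for recent lower bounds on minimizing that
regret. Our lower bounds locate the hardness gap at the known bound $r_*$.
A statement of this form for the Lov\'asz number appears in \cite{BP}.
The reductions start from theorems of Guruswami and Lee \cite{GL} and of
H{\aa}stad and Zuckerman \cite{Has,Zuc}.

There are three groups of results. A \emph{Perron instance} consists of an
entrywise positive rational matrix $B$, its exact rational right and left
Perron vectors $u,v$, the mask $J=\one\one^T$, and a rational $\eps>0$.
\begin{enumerate}
\item
\textbf{Retained profiles and the factor two.}
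For an exact positive eigenpair and a mask with positive off-diagonal
entries, $r_*\le\racc\le2r_*$. On Perron instances it is NP-hard to
distinguish $\racc<(1+\delta)r_*$ from $\racc>(2-\delta)r_*$
(Theorems~\ref{thm:two} and~\ref{thm:acc-hard}). Unless
$\mathrm P=\mathrm{NP}$, the formula of \cite{IV26} therefore has the best
constant approximation ratio for $\racc$ attainable in polynomial time.

\item
\textbf{The role of the perturbation class.}
For masks with zeros, the same hardness holds with any constant in place
of $2-\delta$ (Theorem~\ref{thm:mask}). If all perturbed matrices are
irreducible Metzler matrices, then $\mathcal E(r)\le\eps$ can be decided in
polynomial time (Proposition~\ref{prop:metzler}).

\item
\textbf{Recomputed profiles and a linear threshold.}
On Perron instances, linear programming approximates $\rrec$ within a
factor $N+2$. It is NP-hard to distinguish $\rrec<(1+\delta)r_*$ from
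$\rrec>N^{1-\delta}r_*$ (Theorems~\ref{thm:rec-alg}
and~\ref{thm:rec-hard}).
\end{enumerate}

Section~\ref{sec:prelim} contains two tools used in the reductions.
Section~\ref{sec:retained} treats retained profiles.
Section~\ref{sec:recomputed} treats recomputation and ends with the
consequence for certificates.

% ================================================================
\section{Cone levels and prescribed Perron vectors}\label{sec:prelim}
% ================================================================

Inequalities between vectors or matrices are entrywise. We write
$y(S)=\sum_{a\in S}y_a$, and $y_+$ for the positive part of $y$. A Metzler
matrix has nonnegative off-diagonal entries. Running times refer to
rational data in binary encoding.

\subsection{Extremizers and complementarity}

By \cite[Theorem~2.1 and its proof]{IV26}, every real matrix $A$ has
probability vectors $x,y$, called its extremizers, such that
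\begin{equation}\label{eq:extremizers}
Ax\ge\lup(A)x,\qquad A^Ty\le\llow(A)y.
\end{equation}

\begin{lemma}[Tests with nonnegative vectors]\label{lem:tests}
Let $x,y\ge0$ be nonzero.
\begin{enumerate}
\item[(i)] If $Ax\ge tx$, then $\lup(A)\ge t$. If $A^Ty\le ty$, then
$\llow(A)\le t$.
\item[(ii)] If $A^Ty<ty$ in every component, then $\lup(A)<t$.
\item[(iii)] If $x,y$ satisfy \eqref{eq:extremizers} and
$\llow(A)<\lup(A)$, then $x_a=(Ax)_a=0$ whenever $y_a>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v>0$ we have $t\,v^Tx\le v^TAx\le q_A(v)\,v^Tx$. This proves the first
part of (i), and the second is symmetric. In (ii), the strict inequality
persists for $y+\tau\one$ with small $\tau>0$. In (iii), the inequalities
$\lup(A)y^Tx\le y^TAx\le\llow(A)y^Tx$ force $y^Tx=y^TAx=0$. Then
$x_a=0$ and $(Ax)_a\ge0$ on the support of $y$, so $(Ax)_a=0$ there.
\end{proof}

\subsection{Construction of Perron instances}

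\begin{lemma}[Completion]\label{lem:completion}
\leavevmode
\begin{enumerate}
\item[(i)] Split the indices into sets $X$ and $K$. Let
$F\in\R^{X\times X}$ and $C\in\R^{X\times K}$ be nonnegative, and let
$L,d>0$. Suppose that $u,v>0$ satisfy
\[
(LI-F)u_X=Cu_K,\qquad h:=(LI-F)^Tv_X>0,\qquad d\,v_K=C^Tv_X.
\]
Then the Metzler matrix
\[
B_0=\begin{pmatrix}F-LI&C\\ d\,u_Kh^T/(h^Tu_X)&-dI\end{pmatrix}
\]
satisfies $B_0u=0$ and $B_0^Tv=0$.
\item[(ii)] Let $B_0$ be any rational Metzler matrix with rational
$u,v>0$, $B_0u=0$, $B_0^Tv=0$, and let $M=J$. For rational $\sigma>0$ one
can compute in polynomial time a positive matrix $B$ with Perron vectors
$u,v$, with the same $r_*$ as $B_0$, and with $\racc$ and $\rrec$ within
$\sigma$ of their values for $B_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by multiplication, using
$d\,u_K^Tv_K=v_X^TCu_K=h^Tu_X$. For (ii), put
$B=B_0+\gamma uv^T+cI$, where $c=\max_a|(B_0)_{aa}|$ and
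$\gamma=\sigma/(\|u\|_\infty\|v\|_\infty)$. Then $B>0$, and $u,v$ are
positive eigenvectors. Since $D_{B+E}(u,v)=D_E(u,v)=D_{B_0+E}(u,v)$, the
radius $r_*$ is unchanged. The shift by $cI$ changes neither errors nor
separation. Finally, the ball of radius $r$ about either of $B_0$ and
$B-cI$ lies in the ball of radius $r+\sigma$ about the other.
\end{proof}

For $B_0,u,v$ as in (ii) and $A=B_0+E$, $|E|\le rJ$, we shall use
\begin{equation}\label{eq:alphabeta}
-r\alpha\le\ell_A(u)\le q_A(v)\le r\beta,\qquad
\alpha=\frac{\|u\|_1}{\min_a u_a},\quad
\beta=\frac{\|v\|_1}{\min_a v_a}.
\end{equation}
In particular, $r_*\ge\eps/(\alpha+\beta)$.

% ================================================================
\section{Retained profiles and the factor two}\label{sec:retained}
% ================================================================

\subsection{An upper bound for the accuracy radius}

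A large trial gap may be caused entirely by level separation. When all
off-diagonal entries can vary, an arbitrarily small further perturbation
removes that separation.

\begin{theorem}[Factor-two bound]\label{thm:two}
Let $B$ be real, let $u,v>0$, and suppose $M_{ac}>0$ for all $a\ne c$. Then
\[
\tfrac12\mathcal D(r)\le\mathcal E(r)\le\mathcal D(r)\qquad(r>0).
\]
If $D:=D_B(u,v)<\eps$, then
\[
r_*\le\racc\le\frac{2\eps-D}{\eps-D}\,r_*.
\]
In particular, $\racc\le2r_*$ for an exact positive right--left eigenpair.
\end{theorem}

\begin{proof}
Fix $A$ and $t<t'$. Let $x$ be a right extremizer of $A+tM$ and $y$ a left
extremizer of $A+t'M$. By \eqref{eq:extremizers},
\[
\lup(A+tM)\,y^Tx+(t'-t)\,y^TMx\le\llow(A+t'M)\,y^Tx.
\]
If $y^Tx=0$, the supports are disjoint and $y^TMx>0$, which contradicts
this inequality. Hence $\lup(A+tM)\le\llow(A+t'M)$. The open intervals
$(\llow(A+tM),\lup(A+tM))$ are therefore pairwise disjoint, and all but
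countably many are empty.

Apply this to $A=B+\theta E$, where $|E|\le rM$ and $0<\theta<1$, with
$|t|\le(1-\theta)r$. Letting $\theta\to1$ shows that matrices with
coincident levels are dense in the perturbation class. At such a matrix
the two errors add up to the trial gap. Continuity of the gap gives
$\mathcal D(r)\le2\mathcal E(r)$. The other inequality follows from
\eqref{eq:enclosure}.

The function $\mathcal D$ is convex and continuous, with $\mathcal D(0)=D$.
If $r_*<\infty$, then $\mathcal D(r_*)=\eps$, so
$\mathcal D(tr_*)\ge D+t(\eps-D)$ for $t\ge1$. This exceeds $2\eps$ when
$t>(2\eps-D)/(\eps-D)$.
\end{proof}

For such masks, and a baseline gap well below $\eps$, a very small $r_*$
thus reflects an actual loss of accuracy. Some condition on the mask is
needed. For $B=0$, $M=I$, and $N\ge2$, both errors vanish identically,
although $r_*=\eps/2$.

\subsection{Sparse solutions of packing constraints}

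We use the following result of Guruswami and Lee \cite[Theorem~1.1]{GL}.
For fixed integers $Q,k\ge2$ and fixed $\eta>0$, it is NP-hard to
distinguish between two cases for a $Qk$-uniform hypergraph:
\begin{enumerate}
\item[(a)] some $k$-coloring of the vertices uses every color at least
$Q-1$ times in every hyperedge;
\item[(b)] every set containing at least an $\eta$ fraction of the vertices
contains a hyperedge.
\end{enumerate}

\begin{lemma}[A packing gap]\label{lem:packing}
Fix an integer $k\ge100$ and put $\sigma=1/k$. Consider nonnegative
rational $n\times m$ matrices $C$ such that $C^T\pi=\one$ for $\pi=\one/n$,
and at least $(1-\sigma)m$ columns equal $\one$. It is NP-hard to
distinguish between the following cases.
\begin{enumerate}
\item[(Y)] Some probability vector $p$, supported on a set $S$ with
$\pi(S)\le\sigma$, satisfies
$(1-\sigma)\one\le C^Tp\le(1+\sigma)\one$.
\item[(N)] For all $p\ge0$ and $t\ge0$,
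\[
C^Tp\le t\one\ \Longrightarrow\ \|(p-t\pi)_+\|_1\le\sigma t,
\qquad
C^Tp\ge t\one\ \Longrightarrow\ \|(t\pi-p)_+\|_1\le\sigma t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Q=2k^2$ and $\eta=1/(Qk^2)$. We may assume that there is a hyperedge.
Delete the isolated vertices. This preserves (a). It also preserves (b),
since they can be added to any set containing no hyperedge. Let $n$ vertices
remain. Set $C_{ie}=n/(Qk)$ if vertex $i$ lies in hyperedge $e$, and
$C_{ie}=0$ otherwise. Then $(C^Tp)_e$ is the average of $p_i/\pi_i$ over
$e$.

Assume (b). If $C^Tp\le t\one$, the set $\{i:p_i>t\pi_i\}$ contains no
hyperedge, so it has fewer than $\eta n$ elements. Also $p_i\le tQk/n$ for
all $i$. Hence $\|(p-t\pi)_+\|_1\le\eta Qkt=\sigma t$. If $C^Tp\ge t\one$,
the set $\{i:p_i<t\pi_i\}$ contains no hyperedge, and
$\|(t\pi-p)_+\|_1\le\eta t$. This proves (N), and also
\begin{equation}\label{eq:LPtest}
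\min\{\one^Tp:\ p\ge0,\ C^Tp\ge\one\}\ge1-\eta.
\end{equation}

The reduction tests \eqref{eq:LPtest} by linear programming. If the test
fails, (b) is false, and we replace the hypergraph by a single hyperedge,
which satisfies (a) and \eqref{eq:LPtest}. So assume (a) and
\eqref{eq:LPtest}, and let $S$ be a smallest color class. Then
$\pi(S)\le1/k$ and $Q-1\le|e\cap S|\le Q+k-1$ for all $e$. The vector
$Qk\,\one_S/((Q-1)n)$ is feasible in \eqref{eq:LPtest}, whence
$Qk\,\pi(S)\ge(1-\eta)(Q-1)\ge Q-2$. For $p=\one_S/|S|$ we obtain
\[
1-\sigma\le\frac{Q-1}{Q}\le(C^Tp)_e=\frac{|e\cap S|}{Qk\,\pi(S)}
\le\frac{Q+k-1}{Q-2}\le1+\sigma.
\]
This is (Y). Finally, append enough columns equal to $\one$. This preserves
both (Y) and (N).
\end{proof}

\subsection{Optimality of the factor two}

\begin{theorem}[Hardness for retained Perron vectors]\label{thm:acc-hard}
For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish Perron
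instances with $\racc<(1+\delta)r_*$ from Perron instances with
$\racc>(2-\delta)r_*$.
\end{theorem}

In the construction, one column determines the upper trial value. Its
perturbation must be positive on most rows to raise that value, and
negative on much of a packing solution to lower the level. A sparse
solution allows both effects at once.

\begin{proof}
Take an instance of Lemma~\ref{lem:packing} and put
\[
N=n+m+1,\qquad L=8k^2N,\qquad d=km,\qquad\eps=2L.
\]
Let $X$ and $K$ index the rows and columns of $C$. Apply
Lemma~\ref{lem:completion}(i) with $F=0$ and
\[
u_X=\frac{C\one}{mL},\qquad u_K=\frac{\one}{m},\qquad
v_X=\pi,\qquad v_K=\frac{\one}{d}.
\]
Add an index $0$ with zero row and column, and set $u_0=\sigma$,
$v_0=1/L$. The resulting matrix, again called $B_0$, has null vectors
$u,v$. We estimate its radii for $M=J$.

\emph{The trial-gap radius.}
The entries of $u_X$ are at least $(1-\sigma)/L$ and have mean $1/L$.
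Both $\|u\|_1$ and $\|v\|_1$ lie in $[1+\sigma,1+2\sigma]$. Thus
$\alpha\le(1+4\sigma)L$ and $\beta\le(1+2\sigma)L$. If $E$ equals $r$ in
column $0$ and $-r$ elsewhere, then $q_{B_0+E}(v)\ge(1+\sigma)rL$ and
$\ell_{B_0+E}(u)\le-(1-\sigma)rL$. Consequently,
\begin{equation}\label{eq:rstar1}
(1+3\sigma)^{-1}\le r_*\le1.
\end{equation}

\emph{Case (Y).}
Put $r=1+2\sigma$. Let $E$ equal $-r$ in the rows of $S$ and $r$ in all
other rows, and let $A=B_0+E$. For $y=(p,0,0)$,
\[
A^Ty=(-Lp-r\one,\ C^Tp-r\one,\ -r)<-Ly.
\]
Lemma~\ref{lem:tests}(ii) gives $\lup(A)<-L$. Column $0$ gives
\[
q_A(v)\ge Lr\bigl(\|v\|_1-2\pi(S)\bigr)\ge Lr(1-\sigma)>L.
\]
The upper error exceeds $\eps$, so $\racc\le1+2\sigma$.

\emph{Case (N).}
We prove that
\begin{equation}\label{eq:soundness}
\mathcal E(r)\le(r+11\sigma)L\qquad(0<r\le2).
\end{equation}
Let $A=B_0+E$ with $|E|\le rJ$. By \eqref{eq:alphabeta},
$\ell_A(u)\ge-(r+8\sigma)L$. Replacing $v_0$ by $1$ gives another left null
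vector of $B_0$, with sum at most $3$ and entries at least $1/(kN)$. Using
it as a profile yields $\lup(A)\le6kN\le\sigma L$. The lower error is
therefore at most $(r+9\sigma)L$. Likewise $(A^Tv)_c/v_c\le\sigma L$ for
$c\ne0$, so the upper error obeys the same bound unless column $0$ attains
$q_A(v)$.

Suppose that it does, and put $\xi=(E_{i0})_{i\in X}$. The entries of $v$
outside $X$ have sum at most $2\sigma$, so
\begin{equation}\label{eq:q0}
q_A(v)\le L(\pi^T\xi+4\sigma).
\end{equation}
If $\lup(A)\ge-\sigma L$, the upper error is at most $(r+5\sigma)L$.
Otherwise a left extremizer $y$ satisfies $A^Ty\le-\sigma Ly$. Write
$p=y_X$. The columns in $K$ and column $0$ give
\[
C^Tp+(\sigma L-d)y_K\le r\one,\qquad
\sigma Ly_0\le r,\qquad
\xi^Tp\le r(1-\|p\|_1).
\]
Since $\sigma L-d\ge7kN$, the mass of $y$ outside $X$ is at most $\sigma$.
Thus $\|p\|_1\ge1-\sigma$ and $\xi^Tp\le r\sigma$. By (N),
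$\|(p-r\pi)_+\|_1\le\sigma r$. As $0\le r-\xi_i\le2r$, it follows that
\[
r(1-2\sigma)\le p^T(r\one-\xi)\le r(r-\pi^T\xi)+2\sigma r^2.
\]
Hence $\pi^T\xi\le r-1+6\sigma$, and \eqref{eq:q0} gives
$q_A(v)\le(r-1+10\sigma)L$. On the other hand, $B_0$ is Metzler with
diagonal entries at least $-L$, so
\[
\lup(A)\ge\ell_A(\one)\ge-L-2N\ge-(1+\sigma)L.
\]
This proves \eqref{eq:soundness}, and therefore $\racc\ge2-11\sigma$.

Now apply Lemma~\ref{lem:completion}(ii). By \eqref{eq:rstar1}, the
resulting Perron instance has $\racc\le(1+3\sigma)^2r_*$ in case (Y) and
$\racc\ge(2-12\sigma)r_*$ in case (N). It remains to choose $k$ large in
terms of $\delta$.
\end{proof}

The instances in case (N) also show that the constant two in
Theorem~\ref{thm:two} cannot be lowered, even for positive matrices.

\subsection{Masks with zero entries}

\begin{theorem}[No constant factor for general masks]\label{thm:mask}
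Fix $\delta\in(0,1/2)$. Given a rational signed matrix with exact positive
right and left null vectors $u,v$, a zero--one mask supported in one
column, and $\eps=1$, it is NP-hard to distinguish $\racc<(1+\delta)r_*$
from $\racc>r_*/\delta$.
\end{theorem}

\begin{proof}
For an instance of Lemma~\ref{lem:packing}, put
\[
H=\begin{pmatrix}-C&\one\\(1-\sigma)\one^T&-1-\sigma\end{pmatrix},
\qquad
B=\begin{pmatrix}0&H&-H\one\\0&kI&-k\one\\0&0&0\end{pmatrix},
\]
where the diagonal blocks of $B$ have orders $n+1$, $m+1$, and $1$. Since
$H^T(\pi,1)=-\sigma\one$, the vectors $u=((\one,\sigma),\one,1)$ and
$v=((\pi,1),\sigma^2\one,1)$ are right and left null vectors. The mask
selects the first $n$ entries of column $n+1$. Let $A$ be obtained by
placing $\xi\in[-r,r]^n$ there, with $r<k$. Then
\[
q_A(v)=\max\{0,\pi^T\xi\},\qquad
\ell_A(u)=\min\{0,\sigma\min_i\xi_i\},
\]
so $(1+\sigma)^{-1}\le r_*\le1$. The zero last row gives $\llow(A)\le0$,
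and the lower error is at most $\sigma r$.

Let $\mathcal P=\{p\ge0:C^Tp\ge(1-\sigma)\one,\ \one^Tp\le1+\sigma\}$.
We claim that
\begin{equation}\label{eq:regret}
\lup(A)=\max\Bigl\{0,\ \min_{p\in\mathcal P}\xi^Tp\Bigr\}.
\end{equation}
Both sides lie in $[0,r]$, because $A$ has zero columns, $q_A(v)\le r$, and
$\pi\in\mathcal P$. For $0<t<k$, a positive profile $((p,1),z,\zeta)$ has
upper trial value at most $t$ exactly when $\xi^Tp\le t$,
$H^T(p,1)+(k-t)z\le0$, and the inequality for the last column holds. The
last condition is met by taking $\zeta$ large. Thus suitable $z,\zeta$ exist
exactly when $\xi^Tp\le t$ and $H^T(p,1)<0$. Positive vectors $p$ with
$H^T(p,1)<0$ are dense in $\mathcal P$, by convex combination with $\pi$.
This proves \eqref{eq:regret}.

In case (Y), take $\xi=r(\one-2\one_S)$. Then $\lup(A)=0$ and
$q_A(v)\ge r(1-2\sigma)$, so $\racc\le(1-2\sigma)^{-1}$. In case (N), every
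$p\in\mathcal P$ satisfies $\|(\pi-p)_+\|_1\le2\sigma$, and
\[
\|p-\pi\|_1=\one^Tp-1+2\|(\pi-p)_+\|_1\le5\sigma.
\]
By \eqref{eq:regret}, the upper error is at most $5\sigma r$. Hence
$\racc\ge k/5$, and a large $k$ completes the proof.
\end{proof}

\subsection{Exact verification in the Metzler regime}

The hardness in Theorem~\ref{thm:acc-hard} comes from perturbations that
leave the Perron--Frobenius setting.

\begin{proposition}[An exact polynomial test]\label{prop:metzler}
If $B-rM$ is an irreducible Metzler matrix, then $\mathcal E(r)\le\eps$ can
be decided in polynomial time, for any rational $u,v>0$.
\end{proposition}

\begin{proof}
Throughout the class, both levels equal the spectral abscissa $s(A)$, which
is continuous and increasing in each entry. To maximize
$(A^Tv)_j/v_j-s(A)$, put all entries outside column $j$ at their lower
bounds. To maximize $s(A)-(Au)_j/u_j$, put all entries outside row $j$ at
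their upper bounds, and transpose. We obtain $2N$ problems
\[
\max_{0\le z\le\bar z}\ \pm\bigl(c_0+c^Tz-s(A_0+ze_j^T)\bigr),
\]
where $A_0$ is irreducible Metzler and $c>0$.

Suppose that a maximizer is nonzero, and let $\lambda>s(A_0)$ be its
spectral abscissa. Put $\rho^T=e_j^T(\lambda I-A_0)^{-1}>0$. For $z\ge0$,
the equality $s(A_0+ze_j^T)=\lambda$ is equivalent to $\rho^Tz=1$. Indeed,
necessity follows from the rank-one determinant formula, and $\rho^Tz=1$
makes $\rho$ a positive left eigenvector for $\lambda$. On this section of
the box we have a continuous knapsack problem. Some maximizer therefore
fills the coordinates in decreasing, respectively increasing, order of
$c_a/\rho_a$. It lies on one of the $N$ edges of the box determined by that
order, as does $z=0$.

By Cramer's rule, the order is determined by the signs of $\binom N2$
polynomials in $\lambda$ of degree less than $N$. The sign patterns of a
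family of univariate rational polynomials can be listed in polynomial time
\cite[Chapter~10]{BPR}. We can thus list polynomially many edges, one of
which contains a maximizer.

On each edge we must compare $s(A(\tau))$ with $\mu(\tau)$ for
$\tau\in[0,1]$, where $A(\tau)$ and $\mu(\tau)$ are affine. For irreducible
Metzler $A$, we have $s(A)<\mu$ exactly when all leading principal minors of
$\mu I-A$ are positive. We have $s(A)\le\mu$ exactly when the first $N-1$
are positive and the last is nonnegative \cite[Chapter~6]{BePl}. These are
again univariate sign conditions.
\end{proof}

% ================================================================
\section{Recomputed profiles and level separation}\label{sec:recomputed}
% ================================================================

The infimum of $D_A(u,v)$ over all positive profiles is
$\lup(A)-\llow(A)$. Recomputation is therefore limited by the distance to a
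matrix whose levels differ by more than $\eps$. In this section $M=J$ and
$N\ge2$.

\subsection{An approximation by linear programming}

\begin{theorem}[A linear-factor test]\label{thm:rec-alg}
Given a rational Metzler matrix $B$ and rational $r,\eps>0$, one can in
polynomial time either establish $\mathcal S(r)\le\eps$, or find $E$ with
$|E|\le(N+1)rJ$ and $\lup(B+E)-\llow(B+E)>\eps$. On Perron instances,
$\rrec$ can be approximated within a factor $N+2$ in polynomial time.
\end{theorem}

\begin{proof}
For an index $j$ and $t\in r\mathbb Z$, consider
\[
Y(j,t)=\{y\ge0:\ y_j\ge1/N,\ B^Ty\le ty+r\one\}.
\]
Since $B$ is Metzler, this polyhedron is closed under componentwise minima.
If it is nonempty, minimizing $\one^Ty$ gives its least element, as in
\cite{CV}. Let $S=S(j,t)$ be the support of that element. We test whether
some probability vector $x$ satisfies
\begin{equation}\label{eq:xLP}
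x_S=0,\qquad(Bx)_S\le r\one,\qquad Bx\ge(t+\eps+r)x-3r\one.
\end{equation}

Suppose that $A=B+E$, $|E|\le rJ$, has separation above $\eps$, and let
$x,y$ be its extremizers. Choose $j$ with $y_j\ge1/N$, and $t\in r\mathbb Z$
with $\llow(A)\le t<\llow(A)+r$. Then $y\in Y(j,t)$, so $S(j,t)$ lies in the
support of $y$. Lemma~\ref{lem:tests}(iii) gives the first two conditions in
\eqref{eq:xLP}. The third follows from $Bx\ge\lup(A)x-r\one$,
$\lup(A)>t+\eps-r$, and $x\le\one$. So a test succeeds, with
$|t|\le N\max|B_{ac}|+(N+1)r$.

Conversely, suppose that a test succeeds. Normalize the least element of
$Y(j,t)$ to a probability vector $y$. Then $B^Ty\le ty+Nr\one$. Let $T$ be
the complement of $S$. For $a\in S$ and $c\in T$, both $(Bx)_a$ and $y^TBx$
lie in $[0,r]$, and $(B^Ty)_c\in[0,Nr]$. Put
\[
E_{ac}=y^TBx-(Bx)_a-(B^Ty)_c\qquad(a\in S,\ c\in T).
\]
Let $E$ equal $-Nr$ on $S\times S$, $3r$ on $T\times T$, and $0$ on
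$T\times S$. Then $|E|\le(N+1)rJ$. For $A=B+E$ we have $(Ax)_S=0$ and
$(A^Ty)_T=0$. It follows that $Ax\ge(t+\eps+r)x$ and $A^Ty\le ty$. By
Lemma~\ref{lem:tests}(i), the separation exceeds $\eps$.

For fixed $j$, the set $Y(j,t)$ grows with $t$. Hence $S(j,t)$ shrinks and
takes at most $N$ values. For each value it suffices to test the smallest
$t$ in the stated range, and binary search finds these points. This proves
the first assertion.

For a Perron instance, $r_*\le\rrec\le\max|B_{ac}|+2\eps$, since
$\diag(2\eps,0,\ldots,0)$ has separation $2\eps$. Bisection with the test
maintains $r^-\le\rrec\le(N+1)r^+$, and reaches
$r^+/r^-\le(N+2)/(N+1)$ in polynomially many steps.
\end{proof}

\subsection{Optimality of the linear factor}

We use the theorem of H{\aa}stad and Zuckerman \cite{Has,Zuc}, in the gap
form established in the proof of \cite[Theorem~1.1]{Zuc}. For fixed
$\eta>0$, given a graph on $n$ vertices and an integer $\omega\le n$, it is
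NP-hard to distinguish the existence of an independent set of size $\omega$
from the case that all independent sets have size at most
$\omega/n^{1-\eta}$.

\begin{theorem}[Hardness for unrestricted recomputation]\label{thm:rec-hard}
For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish Perron
instances with $\rrec<(1+\delta)r_*$ from Perron instances with
$\rrec>N^{1-\delta}r_*$.
\end{theorem}

Separated levels have extremizers with disjoint supports. In the
construction, the right extremizer must follow a path that selects an
endpoint of every edge. The left extremizer must be spread over many pairs
of vertices that the path avoids.

\begin{proof}
Fix an integer $k\ge100$, and put $\sigma=1/k$ and $\eta=\delta/2$. Let the
graph have vertex set $V$ and edges $f_1,\ldots,f_m$. We may assume that
$n\ge k$ is large. We may also assume that no vertex is isolated, by
starting from a smaller $\eta$ and adding a vertex adjacent to all others.

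\emph{Construction.}
Let $\Omega=V\times V$, $Z_t=\{(t,g):g\in f_t\}$, and $Z=\bigcup_tZ_t$. With
three further indices $b,o,*$ and a copy $i'$ of each $i\in\Omega$, put
\[
X=\Omega\cup V\cup\{b\}\cup Z\cup\{o\},\qquad
K=\{i':i\in\Omega\}\cup\{*\}.
\]
The order is $N=2n^2+n+2m+3\le4n^2$. Set
\[
P=4N^3,\quad\Gamma=4^N,\quad R=\Gamma^3,\quad L=\Gamma^5,\quad
d=\sigma L,\quad\eps=(1-3\sigma)L.
\]
These numbers have $O(N)$ bits. In the estimates we use $k\le N$ and
$N^{10}\le2^N$. The nonzero entries of the matrix $(F\ \ C)$ are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Row & Entries\\
\midrule
$i=(g,g')\in\Omega$ & $1$ at $o$;\ \ $\omega^2$ at $i'$;\ \
 $P$ at each element of $\{g,g',b\}$\\
$g\in V$ & $R$ at each $(t,g)\in Z$\\
$b$ & $1$ at $o$;\ \ $P$ at each element of $Z\cup K$\\
$z\in Z_1$ & $L$ at $*$\\
$z\in Z_t$, $t\ge2$ & $L/2$ at both elements of $Z_{t-1}$\\
$o$ & $\Gamma L/2$ at both elements of $Z_m$\\
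\bottomrule
\end{tabular}
\end{center}
Take $u_K=\one/\Gamma$, and solve $(LI-F)u_X=Cu_K$ successively on
$Z_1,\ldots,Z_m$, $o$, $V$, $b$, and $\Omega$. This gives
\[
u_z=\frac1\Gamma\ \ (z\in Z),\qquad u_o=1,\qquad
u_g=\frac{\deg g}{\Gamma^3}\ \ (g\in V),\qquad
\frac1L\le u_a\le\frac2L\ \ (a\in\Omega\cup\{b\}).
\]
Hence $\|u\|_1\le1+\sigma$ and $L/2\le\alpha\le(1+\sigma)L$.

Put $v_z=m+1-t$ on $Z_t$, $v_o=1/\Gamma$, and $v_a=1$ elsewhere in $X$. The
vector $h=(LI-F)^Tv_X$ is positive. Indeed, its entries are at least
$L-PN$ on $\Omega\cup V\cup\{b\}$, at least $L/2-R-P$ on $Z$, and at least
$L/\Gamma-N$ at $o$. The entries of $v_K=C^Tv_X/d$ are
\[
v_{i'}=\frac{\omega^2+P}{\sigma L},\qquad
v_*=\frac{2mL+P}{\sigma L}\le N^2.
\]
Thus $\|v\|_1\le2N^2$, $\min_av_a\ge P/(\sigma L)$, and
$\beta\le\sigma L/N$. Let $B_0$ be given by Lemma~\ref{lem:completion}(i).
The perturbation $-rJ$ has trial gap at least $r(\alpha-N)$. Together with
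\eqref{eq:alphabeta}, this yields
\begin{equation}\label{eq:rstar2}
\frac{1-3\sigma}{1+2\sigma}\le r_*\le2.
\end{equation}

\emph{A large independent set separates the levels.}
Let $V_0$ be independent, with $|V_0|=\omega$. For each $t$ choose
$z_t=(t,g_t)$ with $g_t\in f_t\setminus V_0$. Define $x$ by
\[
x_*=2^m/\Gamma,\qquad x_{z_t}=2^{m+1-t}/\Gamma,\qquad x_o=1,
\]
with all other entries zero. Then $B_0x$ vanishes at $o$ and at every $z_t$,
is at least $-dx_*$ at $*$, and is nonnegative elsewhere. So
$B_0x\ge-\sigma Lx$. Also $\sum_{c\ne o}x_c\le2^{-N}$.

Let $y$ equal $\omega^{-2}$ on $V_0\times V_0$, $P/(\sigma L)$ on
$V_0\cup\{b\}$, and zero elsewhere. Write $S$ for its support and
$T=Z\cup K\cup\{o\}$. From the table,
\[
(B_0^Ty)_c\le-(1-\sigma)Ly_c\quad(c\notin T),\qquad
0\le(B_0^Ty)_c\le1+\frac{NRP}{\sigma L}\le1+\sigma\quad(c\in T).
\]
We define $A=B_0+E$ with $E$ supported on $S\times T$. For $a\in S$, put
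$E_{ac}=-(B_0^Ty)_c/\|y\|_1$ when $c\in T\setminus\{o\}$, and choose $E_{ao}$
so that $(Ax)_a=0$. Since $g_t\notin V_0$, row $a$ of $B_0$ has entries in
$[0,P]$ at $*,z_1,\ldots,z_m$. Its entry at $o$ is $0$ or $1$. Thus
$|E_{ao}|\le1+(P+2)2^{-N}\le1+\sigma$. As $\|y\|_1\ge1$, we have
$|E|\le(1+\sigma)J$.

By construction, $A^Ty$ vanishes on $T\setminus\{o\}$. Since $x$ is supported
in $T$, also $(A^Ty)_o=y^TAx=0$. Consequently,
\[
Ax\ge-\sigma Lx,\qquad A^Ty\le-(1-\sigma)Ly.
\]
By Lemma~\ref{lem:tests}(i), the separation is at least
$(1-2\sigma)L>\eps$. Hence $\rrec\le1+\sigma$.

\emph{Separated levels give a large independent set.}
Let $A=B_0+E$ have separation above $\eps$, where $|E|\le rJ$ and $r\le N$.
Let $x,y$ be its extremizers, and put $V_0=\{g\in V:y_g>0\}$. We show that
\begin{equation}\label{eq:decode}
V_0\text{ is independent},\qquad r\,|V_0|^2\ge\omega^2/4.
\end{equation}

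By \eqref{eq:alphabeta}, $\lup(A)\le\sigma L$, so $\llow(A)<-L/2<-d$. The
inequality $A^Ty\le\llow(A)y$ on $K$ now gives $C^Ty_X\le r\one$. In
particular,
\begin{equation}\label{eq:spread}
y_i\le r/\omega^2\quad(i\in\Omega),\qquad y_b\le r/P\le1/4.
\end{equation}
Next, $\llow(A)\,y^Tu\ge y^TAu=y^TEu\ge-2N$, so $y^Tu\le4N/L$. Outside
$\Omega\cup\{b\}$ we have $u_a\ge\Gamma^{-3}$, and the mass of $y$ there is
at most $4N/\Gamma^2\le1/4$. Thus $y(\Omega)\ge1/2$. Choose $i\in\Omega$
with $y_i\ge1/(2N)$. Column $i$ gives $\llow(A)\ge-L-2N^2$, and therefore
\begin{equation}\label{eq:uplevel}
\lup(A)>-3\sigma L-2N^2\ge-L/2.
\end{equation}

If $g\in V\cup\{b\}$ and $y_g=0$, column $g$ shows that the indices
$i\in\Omega$ with $F_{ig}=P$ have total mass at most $r/P$. This implies
$y_b>0$ and $y(\Omega\setminus(V_0\times V_0))\le nr/P\le1/4$. Hence
$y(V_0\times V_0)\ge1/4$, and \eqref{eq:spread} proves the inequality in
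\eqref{eq:decode}.

For $a\in V_0\cup\{b\}$, Lemma~\ref{lem:tests}(iii) gives $x_a=0$ and
$(B_0x)_a\le N$. Therefore
\begin{equation}\label{eq:blocked}
x(Z\cup K)\le N/P\le1/4,\qquad x_{(t,g)}\le N/R\quad(g\in V_0\cap f_t).
\end{equation}
By \eqref{eq:uplevel}, $Ax\ge-(L/2)x$, and so
\begin{equation}\label{eq:feed}
(L/2)\,x_a\le(Fx_X+Cx_K)_a+N\qquad(a\in X).
\end{equation}
On $\Omega\cup V\cup\{b\}$ the right-hand side is at most $R+N$. These
indices have total mass at most $4N/\Gamma^2\le1/4$. With
\eqref{eq:blocked}, we conclude that $x_o\ge1/2$.

Suppose that $V_0$ contains an edge $f_{t_0}$, and let
$\mu_t=\max_{z\in Z_t}x_z$. Then $\mu_{t_0}\le N/R$ by \eqref{eq:blocked},
and $\mu_{t+1}\le2\mu_t+2N/L$ by \eqref{eq:feed}. By induction,
$\mu_m\le4^mN/R\le N/\Gamma^2$. Inequality \eqref{eq:feed} at $o$ gives
$x_o\le2\Gamma\mu_m+2N/L<1/2$, a contradiction. This proves
\eqref{eq:decode}.

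\emph{Comparison of the radii.}
If all independent sets have size at most $\omega/n^{1-\eta}$, then
\eqref{eq:decode} gives $\rrec\ge n^{2-2\eta}/4\ge N^{1-\eta}/16$. Apply
Lemma~\ref{lem:completion}(ii) and \eqref{eq:rstar2}. In the two cases, the
resulting Perron instance satisfies
\[
\frac{\rrec}{r_*}\le\frac{(1+2\sigma)^2}{1-3\sigma}
\qquad\text{and}\qquad
\frac{\rrec}{r_*}\ge\frac{N^{1-\delta/2}}{32}-\frac\sigma2,
\]
respectively. For large $k$ and $N$ these imply the stated bounds.
\end{proof}

\subsection{A consequence for certified radii}

By a certificate system for an inequality we mean a polynomial-time
verifier that reads the instance and a certificate of polynomial length,
and accepts only if the inequality is true. The time needed to find the
certificate is unrestricted. Examples are polynomially many rational trial
profiles or dual solutions, with a covering argument that can be checked in
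polynomial time.

\begin{corollary}[No uniform improvement by certificates]
Fix a rational $\delta\in(0,1/2)$ and assume $\mathrm{NP}\ne\mathrm{coNP}$.
No certificate system for $\mathcal E((1+\delta)r_*)\le\eps$ succeeds on all
Perron instances with $\racc>(2-\delta)r_*$. No certificate system for
$\mathcal S((1+\delta)r_*)\le\eps$ succeeds on all Perron instances with
$\rrec>N^{1-\delta}r_*$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:acc-hard} and~\ref{thm:rec-hard} give reductions that map
satisfiable formulas to instances where the inequality is false. They map
unsatisfiable formulas to instances where the system would succeed. Such a
system would place unsatisfiability in NP.
\end{proof}

% ================================================================
\section{Conclusion}
% ================================================================

The trial-gap radius of \cite{IV26} is within a factor of two of the true
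accuracy radius for exact eigenpairs and full masks. No smaller constant is
attainable in polynomial time unless $\mathrm P=\mathrm{NP}$. Recomputation
can enlarge the radius by much more, but its approximation threshold on
Perron instances is $N^{1-o(1)}$. In both problems the hardness begins
arbitrarily close to $r_*$ and holds for positive matrices with their exact
Perron vectors.

These are worst-case statements, and they leave room for improvement on
particular operators. The hard instances have very uneven Perron vectors.
The numbers in Theorem~\ref{thm:acc-hard} are polynomially bounded, whereas
those in Theorem~\ref{thm:rec-hard} are exponentially large. We have not
determined the thresholds for doubly stochastic matrices or for the
Frobenius ball.

\begin{thebibliography}{99}

\bibitem{AL}
I.~Averbakh and V.~Lebedev,
On the complexity of minmax regret linear programming,
\emph{European J. Oper. Res.} \textbf{160} (2005), 227--231.

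\bibitem{BPR}
S.~Basu, R.~Pollack and M.-F.~Roy,
\emph{Algorithms in Real Algebraic Geometry}, 2nd ed.,
Springer, Berlin, 2006.

\bibitem{BePl}
A.~Berman and R.~J.~Plemmons,
\emph{Nonnegative Matrices in the Mathematical Sciences},
SIAM, Philadelphia, 1994.

\bibitem{BP}
S.~Busygin and D.~V.~Pasechnik,
On NP-hardness of the clique partition--independence number gap recognition
and related problems,
\emph{Discrete Math.} \textbf{306} (2006), 460--463.

\bibitem{CV}
R.~W.~Cottle and A.~F.~Veinott, Jr.,
Polyhedral sets having a least element,
\emph{Math. Programming} \textbf{3} (1972), 238--249.

\bibitem{GL}
V.~Guruswami and E.~Lee,
Strong inapproximability results on balanced rainbow-colorable hypergraphs,
\emph{Combinatorica} \textbf{38} (2018), 547--599; ECCC TR14-043.

\bibitem{Has}
J.~H{\aa}stad,
Clique is hard to approximate within $n^{1-\epsilon}$,
\emph{Acta Math.} \textbf{182} (1999), 105--142.

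\bibitem{Il26}
Y.~S.~Il'yasov,
A variational characterization of algebraically positive matrices,
arXiv preprint arXiv:2612.39310, 2026.

\bibitem{IV24}
Y.~S.~Il'yasov and N.~F.~Valeev,
An extension of the Perron--Frobenius theory to arbitrary matrices and cones,
\emph{Electron. J. Linear Algebra} \textbf{40} (2024), 788--802.

\bibitem{IV26}
Y.~S.~Il'yasov and N.~F.~Valeev,
Cone Rayleigh levels: finite perturbations and certified control,
arXiv preprint arXiv:2608.27122, 2026.

\bibitem{KZ}
A.~Kasperski and P.~Zieli\'nski,
Inapproximability of minmax regret optimization problems with interval costs,
arXiv preprint arXiv:2612.24935, 2026.

\bibitem{KMT}
J.~G.~Kemeny, O.~Morgenstern and G.~L.~Thompson,
A generalization of the von Neumann model of an expanding economy,
\emph{Econometrica} \textbf{24} (1956), 115--135.

\bibitem{Nem}
A.~Nemirovskii,
Several NP-hard problems arising in robust stability analysis,
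\emph{Math. Control Signals Systems} \textbf{6} (1993), 99--105.

\bibitem{PR}
S.~Poljak and J.~Rohn,
Checking robust nonsingularity is NP-hard,
\emph{Math. Control Signals Systems} \textbf{6} (1993), 1--9.

\bibitem{Zuc}
D.~Zuckerman,
Linear degree extractors and the inapproximability of Max Clique and
Chromatic Number,
\emph{Theory Comput.} \textbf{3} (2007), 103--128.

\end{thebibliography}
\end{document}
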